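# Adaptive Stochastic Vector Quantization Within ε Bits of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Stochastic Quantization (ASQ) chooses, for a given input, the codebook that minimizes the error of unbiased rounding. Scalar codebooks can now be optimized exactly and quickly. Many compression schemes, however, quantize blocks of $m$ coordinates jointly, and for $m\ge2$ we know of no earlier algorithm with a worst-case guarantee.

We give an approximation scheme for all block lengths. Using $\varepsilon$ additional bits per coordinate, it finds an exactly unbiased quantizer whose error is within $1+\varepsilon$ of optimal. It runs in polynomial time at any rate of at least one bit per coordinate. For fixed $m$, it uses $(1+\varepsilon)s$ codewords and has error at most that of the best $s$ codewords. The extra codewords are necessary: for every $m\ge4$ the problem is NP-hard to approximate within a constant, even with $s+s^{0.99}$ codewords. We also show that unlimited shared randomness saves only $O(\log m+\log\log n)$ bits per block on $n$ blocks.

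## 1 Introduction

Unbiased quantization is used throughout machine learning (ML) to compress gradients, weights and caches, since independent unbiased errors shrink under averaging. Its error depends strongly on the codebook. The Adaptive Stochastic Quantization (ASQ) problem [1, 2] therefore asks for the best codebook for the input at hand.

For scalar codebooks the problem is well understood. ZipML [2] gave a dynamic program, and QUIVER, by Ben Basat, Ben-Itzhak, Mitzenmacher and Vargaftik [1], solves it in $O(sn)$ time for $n$ sorted entries and $s$ values. Recent work on Monge graphs gives $O(n\log n)$ time for every $s$ [3]. Variants address inner products [4], entropy coding [5] and shared randomness [6]. All of these round one coordinate at a time.

The general problem is *Adaptive Stochastic Vector Quantization* (ASVQ). The input $X$ consists of $n$ blocks in $\mathbb R^m$. We choose a codebook $Q\subset\mathbb R^m$ of size $s$ and round each $x\in X$ to a random $\widehat x\in Q$ with $\mathbb E[\widehat x]=x$. The goal is to minimize the mean squared error (MSE),

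$$\sum_{x\in X}\mathbb E\|\widehat x-x\|^2 .$$

The rate is $b=(\log_2 s)/m$ bits per coordinate, and ASQ is the case $m=1$.

The scalar algorithms depend on the order of the real line and do not extend. Algorithms for $k$-means, the biased counterpart, do not apply either. An unbiased block needs up to $m+1$ codewords that surround it, and a single block outside the convex hull of $Q$ makes $Q$ infeasible.

In this paper, we show that ASVQ can nevertheless be solved to within $\varepsilon$ bits per coordinate, for all block lengths at once (Corollary 5.5). Our first algorithm, VOLLEY, attains $1+\varepsilon$ times the optimal MSE with $O(\log(2m/\varepsilon))$ extra bits per *block* (Theorem 4.2). This settles long blocks. For any fixed $m$, Refined VOLLEY attains at most the optimal MSE with $(1+\varepsilon)s$ codewords (Theorem 5.4).

Both algorithms use the fact that the variance of a block is determined by the balls around it that contain no codeword. VOLLEY solves a relaxation that hits such balls fractionally. It rounds the solution with a loss that is polynomial in $m$ and independent of $n$ and $s$. Refined VOLLEY first builds a larger codebook whose error is negligible. A small set of additional points then separates space into regions that can be optimized independently.

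We next compare with quantizers that use shared randomness, which are known to beat optimal ASQ [6]. For blocks, a single fixed codebook matches them within $1+\varepsilon$ using $O(\log(2m/\varepsilon)+\log\log n)$ extra bits per block. The dependence on both $m$ and $n$ is necessary (Section 6).

Finally, we show that the extra codewords cannot be avoided. For every $m\ge4$, approximating the optimum within any factor below $\max\{\sqrt2,\lfloor m/2\rfloor-1\}$ is NP-hard, even with $s+s^{1-\nu}$ codewords for a fixed $\nu>0$ (Theorem 7.1). In contrast, $k$-means has an approximation scheme with no extra centers in every fixed dimension [9, 10]. Unbiasedness therefore makes codebook design strictly harder, unless P = NP.

The results hold for arbitrary inputs, so they also apply after a rotation or sparsification step.

## 2 Background

### 2.1 Motivation

**The benefits of blocks.** A product of scalar codebooks is a vector codebook of the same rate, so blocks never hurt. They can also exploit dependence between coordinates. If the blocks are spread evenly along the diagonal of $[0,1]^m$, scalar ASQ has error $\Theta(4^{-b})$ per coordinate, whereas ASVQ has error $O(4^{-bm})$.

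**The difference from clustering.** Take $n-2$ copies of $1$ together with the points $0$ and $2$. Two centers give a $k$-means cost of at most $1$. Every unbiased codebook of size two has MSE at least $n-2$.

### 2.2 Preliminaries

The input is a multiset $X$ of $n$ points in $\{0,\dots,U\}^m$. Fixed-precision data takes this form after translation and scaling. Codewords may be arbitrary real points. Norms are Euclidean unless marked, *balls are open*, cubes are closed and axis-parallel, and $0<\varepsilon\le1$. The vectors $\mathbf e_i$ form the standard basis.

The least variance with which $x$ can be rounded to a finite set $Q$ is

$$V_Q(x)=\min\Big\{\sum_{q\in Q}\lambda_q\|q-x\|^2:\ \lambda\ge0,\ \sum_q\lambda_q=1,\ \sum_q\lambda_q q=x\Big\}.\tag{1}$$

It is infinite if $x\notin\operatorname{conv}Q$. The encoder obtains its rounding probabilities from this linear program. We write $\mathrm{MSE}(Q)=\sum_{x\in X}V_Q(x)$ and $\mathrm{opt}_s=\min_{|Q|\le s}\mathrm{MSE}(Q)$. The minimum is attained (Appendix A). Outside Section 6 we assume $s\ge m+1$, so it is finite.

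We use three simple facts.

- Program (1) has an optimal solution supported on at most $m+1$ affinely independent points.
- If one unbiased rounding is followed by another, the result is unbiased and the expected variances add.
- If $X$ has at most $s$ distinct points, we return $X$. Otherwise, for any $s$ codewords, two distinct blocks share a nearest codeword, so $\sum_x\operatorname{dist}(x,Q)^2\ge1/2$. We may thus assume that $s<n$ and $\mathrm{opt}_s\ge1/2$.

For a ball $B$ with center $z$ and radius $\rho$, let $\operatorname{pow}(x,B)=\rho^2-\|x-z\|^2$. This is positive exactly when $x\in B$. The next lemma is the duality behind the known connection between (1) and Delaunay triangulations [7].

**Lemma 2.1.** $V_Q(x)=\sup\{\operatorname{pow}(x,B): x\in B,\ B\cap Q=\emptyset\}$, where an empty supremum is $0$.

*Proof.* The dual of (1) maximizes $\phi(x)$ over affine $\phi$ with $\phi(q)\le\|q-x\|^2$ on $Q$. The function $\phi=0$ is feasible, so the two values agree, even if infinite. Affine functions with $\phi(x)>0$ correspond to balls containing $x$ through the identity $\|q-x\|^2-\phi(q)=\|q-z\|^2-\rho^2$. Feasibility then says that the ball avoids $Q$, and $\phi(x)=\operatorname{pow}(x,B)$. ∎

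For a cube $K$ of side $\ell$, let $G(K,\rho)$ be the set of points of $(\rho/m)\mathbb Z^m$ within $\ell_\infty$ distance $2\rho$ of $K$. It has at most $(m(\ell/\rho+5))^m$ points.

**Lemma 2.2.** Every ball of radius at least $\rho$ that meets $K$ contains a point of $G(K,\rho)$.

*Proof.* Shrink the ball towards one of its points in $K$ until its radius is $\rho$. The lattice point nearest to the new center is within $\rho/2$ of it. This point lies in the ball and in $G(K,\rho)$. ∎

### 2.3 Existing methods

Pagès and Wilbertz [7] introduced objective (1) for probability distributions under the name *dual quantization*. That literature establishes existence, asymptotic rates and iterative methods, with a convergence guarantee for log-concave laws on the line [8]. It does not give worst-case approximation algorithms. Unbiased vector codebooks that do not adapt to the input appear in vqSGD [23].

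We borrow several tools from clustering and geometric covering. Trading extra centers for accuracy through linear programming goes back to Lin and Vitter [13], and exponential grids are standard [14]. Lemma 3.3 is a version of the Voronoi separator of Bhattiprolu and Har-Peled [12], which Bandyapadhyay and Varadarajan [11] used to analyze local search for $k$-means. Section 4 uses the rounding of fractional hitting sets by $\varepsilon$-nets [16] and the round-or-cut method [17]. The sampling in Section 6 is in the spirit of Newman's theorem [22], which by itself does not preserve exact unbiasedness.

## 3 Discretization and Partitioning Using Pre-processing

Our first step is to restrict the codewords to a finite set of candidates. Fix $\eta\in(0,1]$, let $R=12nm^2U/\eta$, and let $C\subseteq X$ be a set of centers. For each $c\in C$ and each power of two $\rho\in(1/(2n),2R)$, take the points of $(\eta\rho/\lceil\sqrt m\rceil)\mathbb Z^m$ within distance $2\rho$ of $c$. Call the union $\Gamma(C)$. Comparing volumes gives $|\Gamma(C)|\le|C|\cdot O(1/\eta)^m\log(nR)$.

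**Lemma 3.1.** Any $z$ with $\operatorname{dist}(z,C)\le R$ has an unbiased rounding to $\Gamma(C)$ with variance at most $\eta(\operatorname{dist}(z,C)^2+n^{-2})$.

*Proof.* Take the smallest scale $\rho\ge\operatorname{dist}(z,C)$, so that $\rho\le\max\{2\operatorname{dist}(z,C),1/n\}$. Round each coordinate stochastically to the lattice of that scale. The point moves by at most $\rho$, so it lands in $\Gamma(C)$. The variance is at most $\eta^2\rho^2/4$. ∎

**Lemma 3.2.** Some $Q^\circ\subseteq\Gamma(X)$ has $|Q^\circ|\le s':=3(m+1)s$ and $\mathrm{MSE}(Q^\circ)\le(1+2\eta)\,\mathrm{opt}_s$.

*Proof.* Add the points $\pm a\mathbf e_i$, with $a=2mU$, to an optimal codebook. Suppose that a ball with center $z$ contains $x\in X$ and avoids these points. Then $z$ is closer to $x$ than to any of them, so

$$a^2-2a\|z\|_\infty>\|x\|^2-2\langle x,z\rangle\ge-a\|z\|_\infty .$$

Hence $\|z\|_\infty<a$. The radius is at most $\|z\|+a$, so the ball lies within distance $6m^2U$ of the origin. By Lemma 2.1, deleting all codewords beyond that distance does not increase the MSE.

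Replace each remaining codeword $q$ by at most $m+1$ candidates that attain $V_{\Gamma(X)}(q)$. This gives at most $(m+1)(s+2m)\le s'$ points. Since $\operatorname{dist}(q,X)\le\|q-x\|$, Lemma 3.1 bounds the error of the two-step rounding by $(1+\eta)\,\mathrm{opt}_s+\eta/n$. ∎

Our second step splits space into regions, using a small set $Z$ that we call the *wall*.

**Lemma 3.3.** Given a finite set $S\subset\mathbb Q^m$ and $\gamma\in(0,1]$, we can compute in polynomial time a partition of $\mathbb R^m$ into regions and a set $Z$ such that:

1. $|Z|\le\gamma|S|$.
2. Each region contains at most $r^*=2^{O(m^2+m\log(1/\gamma))}$ points of $S$.
3. Every ball that avoids $Z$ either lies in one region or avoids $S$.

*Proof.* Let $g=\lceil6^m/\gamma\rceil$, $r=g(21mg)^m$ and $r^*=5^mr$. While at least $r$ points of $S$ remain, perform the following round, numbered $j$.

Find the smallest cube that is centered at a remaining point $c$ and contains at least $r$ remaining points. Let $\rho$ be its half-side. By minimality, every cube of side less than $\rho$ contains fewer than $r$ remaining points. So the cube of half-side $2\rho$ around $c$ contains at most $5^mr$ of them.

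Consider the $g$ disjoint open shells of width $\rho/g$ in $\{z:\rho<\|z-c\|_\infty<2\rho\}$. Choose one with at most $5^mr/g$ remaining points. Let $K_j$ be the cube whose boundary runs through the middle of this shell. Add to $Z$ the remaining points in the shell and the grid $G(K_j,\rho/(4g))$. Then remove the points of $S$ in $K_j$.

The regions are the sets $K_j\setminus\bigcup_{i<j}K_i$ and the complement of all the cubes. This gives property 2. A round removes at least $r$ points and adds at most $5^mr/g+(21mg)^m\le\gamma r$ points to $Z$. This gives property 1 and the time bound.

For property 3, let $B$ avoid $Z$ and lie in no single region. Let $K_j$ be the first cube that $B$ meets. Then $B\not\subseteq K_j$, so $B$ meets the boundary of $K_j$. By Lemma 2.2, its radius is below $\rho/(4g)$, so it lies in the shell. It therefore avoids all points that remained at the start of round $j$. The other points of $S$ lie in earlier cubes, which $B$ does not meet. ∎

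## 4 The VOLLEY Algorithm

By Lemma 2.1, a good codebook is one that meets every ball in which some block has large power. We first show how to turn a fractional solution to this problem into a codebook.

Let $y$ be a nonnegative weighting of finitely many points, with total mass $\mu\ge1$. Call a ball *heavy* if its mass is at least $1$. Balls have VC dimension $m+1$. The $\varepsilon$-net theorem [15] therefore says that $O(m\mu\log(2\mu))$ independent samples from $y/\mu$ meet all heavy balls with probability at least $1/2$. We call such a sample a *net*. The factor $\log\mu$ would make our overhead grow with $s$, and we use the wall to remove it.

**Lemma 4.1.** There is a set of $O(m^3\log(2m)\,\mu)$ points that meets every heavy ball.

*Proof.* If $\mu\le(9m)^m$, treat $\mathbb R^m$ as one region and take a net. Otherwise, we start with a larger set $S$ that meets all heavy balls.

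While the remaining mass is at least $1$, take the smallest cube $K$ that is centered at a remaining point and has remaining mass at least $1$. Let $\rho$ be its half-side. Add $G(K,\rho/2)$ to $S$, or just the center if $\rho=0$, and remove the weighted points in $K$. There are at most $\mu$ rounds, so $|S|\le(9m)^m\mu\le\mu^2$.

Consider a heavy ball of radius $\rho_B$, and the first round that removes one of its points. At the start of that round, the cube of half-side $2\rho_B$ around any of its weighted points has remaining mass at least $1$. Thus $\rho\le2\rho_B$, and the ball meets $S$ by Lemma 2.2.

Now apply Lemma 3.3 to $S$ with $\gamma=(9m)^{-m}$. We get $|Z|\le\mu$ and $\log r^*=O(m^2\log(2m))$. Every heavy ball that avoids $Z$ lies in one region. We output $Z$ and, for each region of mass $\mu_j$, the following points:

- If $\mu_j<1$, nothing.
- If $1\le\mu_j\le r^*$, a net for the restriction of $y$ to the region. It has $O(m\mu_j\log r^*)$ points.
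- If $\mu_j>r^*$, the points of $S$ in the region. There are at most $\mu_j$ of them.

In each case we meet all heavy balls inside the region. Summing the sizes proves the lemma. ∎

Apart from the nets, this construction is deterministic and takes time polynomial in $\mu$ and the size of its input. We draw the nets at random and do not verify them. If we later find a heavy ball that was missed, we redraw the sample of the region containing it. Each region needs at most two draws in expectation.

Next, let $\eta=\varepsilon/20$ and $\Gamma=\Gamma(X)$. For a target error $v$, let $P_v$ be the convex set of nonnegative vectors $(y_q)_{q\in\Gamma}$, $(c_x)_{x\in X}$ that satisfy

$$y(\Gamma)\le s'+1,\qquad\sum_xc_x\le v,\tag{2}$$

$$c_x\ge\operatorname{pow}(x,B)\,\big(1-y(B)\big)\quad\text{for all }x\in X\text{ and all balls }B\ni x.\tag{3}$$

We do not need to test all of (3). Each attempt to round either succeeds or exposes a violated constraint.

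**Algorithm 1: VOLLEY**

For $v=(1+\eta)^j/2$, $j=0,1,\dots$, run the ellipsoid method on $P_v$ for polynomially many steps. Answer each query $(y,c)$ as follows.

1. If nonnegativity or (2) fails, report that constraint.
2. Build $Q$ by applying Lemma 4.1 to the weights $y/\eta$. If their mass is below $1$, let $Q=\emptyset$.
3. If $V_Q(x)\le c_x/(1-\eta)$ for all $x$, stop and **return** $Q$.
4. Otherwise, use the dual of (1) to find $x$ and a ball $B$ that avoids $Q$, with $\operatorname{pow}(x,B)>c_x/(1-\eta)$.
5. If $y(B)<\eta$, report constraint (3) for $x$ and $B$. If not, redraw the sample that missed $B$ and go to step 3.

**Theorem 4.2.** For every $m$, VOLLEY returns a codebook $Q$ with

$$|Q|=O\!\left(\frac{m^4\log(2m)}{\varepsilon}\right)\cdot s\qquad\text{and}\qquad\mathrm{MSE}(Q)\le(1+\varepsilon)\,\mathrm{opt}_s .$$

Its expected running time is polynomial in $n$, $\log U$ and $(2/\varepsilon)^m$.

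*Proof.* The size bound is Lemma 4.1 with $\mu\le(s'+1)/\eta$. A codebook returned for target $v$ has MSE at most $v/(1-\eta)$. The constraint reported in step 5 is indeed violated, since $1-y(B)>1-\eta$.

Consider the first target $v\ge(1+4\eta)\,\mathrm{opt}_s$. It satisfies $v\ge\mathrm{MSE}(Q^\circ)+\eta$. Let $y$ be the indicator of $Q^\circ$ and let $c_x=V_{Q^\circ}(x)$. This point satisfies (3): either $y(B)\ge1$, or $B$ avoids $Q^\circ$ and Lemma 2.1 applies. It stays in $P_v$ when each $y_q$ increases by up to $1/|\Gamma|$ and each $c_x$ by up to $\eta/n$.

Thus $P_v$ contains a box with these side lengths, and it is bounded by (2). The ellipsoid method can receive only polynomially many violated constraints for such a set [18]. So the algorithm returns at this target or earlier, after polynomially many targets. The MSE is at most $(1+\eta)(1+4\eta)\,\mathrm{opt}_s/(1-\eta)\le(1+\varepsilon)\,\mathrm{opt}_s$. ∎

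## 5 The Refined VOLLEY Algorithm

The overhead of VOLLEY per coordinate vanishes as $m$ grows. We now treat short blocks, and regard $m$ as a constant until Corollary 5.5. We first show that extra codewords always reduce the error at a definite rate.

**Lemma 5.1.** There is an integer $A=A(m)$ such that, for all integers $0\le t\le s$,

$$\mathrm{opt}_{s+At}\le\Big(1-\frac t{As}\Big)\mathrm{opt}_s .$$

*Proof.* Let $Q$ be optimal. It has a well-separated pair decomposition [19]. This is a family of $O(s)$ pairs $\{P,P'\}$ of subsets of $Q$, in which both diameters are at most $D=\operatorname{dist}(P,P')$. Any two distinct codewords lie on opposite sides of exactly one pair.

For each $x$, let $q,q'$ be independent optimal roundings of $x$. Then $V_Q(x)=\frac12\mathbb E\|q-q'\|^2$. Attribute each outcome's contribution to the pair that separates $q$ from $q'$. This divides $\mathrm{opt}_s$ among the pairs. Select the $t$ pairs with the largest shares, or all pairs if there are fewer. Together they carry an $\Omega(t/s)$ fraction.

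For a selected pair, all midpoints $(q+q')/2$ lie in a set of diameter at most $D$. Add the corners of the $O(1)$ grid cells of side $D/(2\sqrt m)$ that meet this set. Each midpoint can be rounded to these corners with variance at most $D^2/16\le\|q-q'\|^2/16$.

The original rounding is the same as drawing $q,q'$ and outputting one of them at random. Given $q,q'$, this has mean $(q+q')/2$ and variance $\|q-q'\|^2/4$. When their pair is selected, round the midpoint to the grid instead. This preserves the mean and saves at least $3/8$ of the pair's share. ∎

Apply Lemma 5.1 with $t=s$ a constant number of times, and run VOLLEY with the enlarged budget. For any fixed $\eta>0$, this computes a codebook $S$ with

$$|S|\le A's,\qquad\mathrm{MSE}(S)\le\eta\cdot\mathrm{opt}_s,\qquad A'=A'(m,\eta).\tag{4}$$

The wall built from $S$ decouples *every* codebook, including the unknown optimal one.

**Lemma 5.2.** Let $Z$ and the regions $R_j$ be given by Lemma 3.3 for $S$. For every finite $Q$ and every $x\in R_j$,

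$$V_{(Q\cap R_j)\cup Z}(x)\le\max\{V_Q(x),V_S(x)\}.$$

*Proof.* Let $B\ni x$ avoid $(Q\cap R_j)\cup Z$. If $B\subseteq R_j$, it avoids $Q$. Otherwise it avoids $S$. In both cases Lemma 2.1 bounds $\operatorname{pow}(x,B)$ by the right-hand side. Taking the supremum over $B$ proves the claim. ∎

Each region will need only a constant number of free codewords. These can be placed optimally, as we prove in Appendix A.

**Lemma 5.3.** Fix $m$ and $k$. Given rational blocks $X'$ and a finite rational set $Z$, we can find in polynomial time a set $T$ of at most $k$ points that minimizes $\sum_{x\in X'}V_{T\cup Z}(x)$, together with the minimum. Finite minima and the coordinates of $T$ are real algebraic numbers.

**Algorithm 2: Refined VOLLEY, with budget $s$ and accuracy $\eta$**

1. Compute $S$ as in (4).
2. Compute $Z$ and regions $R_1,\dots,R_J$ by Lemma 3.3, with $\gamma=\eta/A'$.
3. For each $j$ and $0\le k\le|S\cap R_j|$, apply Lemma 5.3 to the blocks in $R_j$. Let $T[j,k]$ be the solution, and let $E[j,k]$ be its error rounded up to a multiple of $\eta/(2J)$.
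4. By dynamic programming over the regions, minimize $\sum_jE[j,k_j]$ subject to $\sum_jk_j\le s$.
5. **Return** $Z\cup\bigcup_jT[j,k_j]$.

**Theorem 5.4.** For fixed $m$ and $\varepsilon$, we can compute in expected polynomial time a codebook $Q$ with

$$|Q|\le(1+\varepsilon)s\qquad\text{and}\qquad\mathrm{MSE}(Q)\le\mathrm{opt}_s .$$

*Proof.* Algorithm 2 takes expected polynomial time because $|S\cap R_j|\le r^*$, a constant. It returns at most $s+|Z|\le(1+\eta)s$ points.

Let $Q^*$ be optimal. In each region, consider the smaller of the sets $Q^*\cap R_j$ and $S\cap R_j$. Their sizes form a feasible choice in step 4. By Lemma 5.2, either set together with $Z$ gives each $x\in R_j$ variance at most $V_{Q^*}(x)+V_S(x)$. So the returned codebook has MSE at most

$$\mathrm{opt}_s+\mathrm{MSE}(S)+\eta/2\le(1+2\eta)\,\mathrm{opt}_s .$$

It remains to remove the factor $1+2\eta$. If $s<3A/\varepsilon$, then Lemma 5.3 with $Z=\emptyset$ solves the problem exactly. Otherwise, let $t=\lfloor\varepsilon s/(3A)\rfloor\ge\varepsilon s/(6A)$. Run Algorithm 2 with budget $s+At\le(1+\varepsilon/3)s$ and accuracy $\eta=\varepsilon/(12A^2)$. The size is at most $(1+\varepsilon)s$. By Lemma 5.1, the MSE is at most $(1+2\eta)(1-2\eta)\,\mathrm{opt}_s$. ∎

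Together, the two algorithms give our main result.

**Corollary 5.5.** For every fixed $\varepsilon$, there is an algorithm that, for any block length $m$ and any $s=2^{bm}\ge m+1$, returns a codebook of rate at most $b+\varepsilon$ and MSE at most $(1+\varepsilon)\,\mathrm{opt}_s$. Its expected time is polynomial in $n$, $\log U$ and $2^m$. For $b\ge1$, this is polynomial in the input size.

*Proof.* For $m\ge m_0(\varepsilon)$, the factor in Theorem 4.2 is at most $2^{\varepsilon m}$. For smaller $m$, use Theorem 5.4 with $\varepsilon/2$, noting that $1+\varepsilon/2\le2^\varepsilon$. If $b\ge1$, then $2^m\le s<n$. ∎

## 6 Competing with Shared Randomness

With shared randomness, the encoder and decoder draw a random codebook of at most $s$ points, where $s\ge2$. Its law may depend on $X$ and is the same for all blocks. Each block is sent to one of its codewords, and need only be unbiased on average over all the randomness. Let $\mathrm{sr}_s\le\mathrm{opt}_s$ be the infimum of the resulting MSE.

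**Theorem 6.1.** In time polynomial in $n$, $\log U$ and $(2/\varepsilon)^m$, we can compute with probability at least $1/2$ a single codebook $Q$ with

$$|Q|=O\big(m^2\varepsilon^{-2}\log(n/\varepsilon)\big)\cdot s\qquad\text{and}\qquad\mathrm{MSE}(Q)\le(1+\varepsilon)\,\mathrm{sr}_s .$$

*Proof.* Let $\eta$ be a small constant multiple of $\varepsilon$. The optimal $k$-means cost with $s$ centers is a lower bound on $\mathrm{sr}_s$, so $\mathrm{sr}_s\ge1/2$. The codebook $\{0,mU\mathbf e_i\}$ with uniform $i$ shows that $\mathrm{sr}_s\le nm^2U^2$.

Adaptive sampling [21] finds $O(s)$ centers $C\subseteq X$ whose $k$-means cost is within a constant of the optimum for $s$ centers. With repetition, it succeeds with probability $0.9$. Writing $\delta_x=\operatorname{dist}(x,C)^2$, we then have $\sum_x\delta_x=O(\mathrm{sr}_s)$.

*Relaxation.* Take weights $y$ on $\Gamma(C)$ of total mass at most $s$, and a probability vector $\lambda^x\le y$ for each block. Define

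$$a_x=\sum_q\lambda^x_q\|q-x\|^2,\qquad\beta_x=\sum_q\lambda^x_q(q-x),\qquad F=\sum_x\big(a_x+4m\|\beta_x\|^2\big).$$

Minimizing $F$ is a convex quadratic program. We claim that its value is at most $(1+O(\eta))\,\mathrm{sr}_s$.

Take a scheme with errors $v_x$ that sum to $v\le(1+\eta)\,\mathrm{sr}_s$. Round each of its codewords by Lemma 3.1, except that codewords farther than $R$ from $C$ move to a fixed $c_0\in C$. Let $y_q$ be the expected number of codewords that land on $q$, and let $\lambda^x$ be the law of the new output for $x$. These are feasible.

Since $R$ is at least twice the diameter of $X$, a far codeword $z$ satisfies $\|z-x\|\ge R/2\ge\|c_0-x\|$. So moving it does not increase $a_x$. For the other codewords, we use $\operatorname{dist}(z,C)^2\le2\|z-x\|^2+2\delta_x$. Only far codewords cause bias, and they satisfy $\|z-c_0\|\le2\|z-x\|\le4\|z-x\|^2/R$. Hence

$$a_x\le v_x+\eta(2v_x+2\delta_x+n^{-2}),\qquad\|\beta_x\|\le4v_x/R .$$

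The bias terms of $F$ total at most $64mv^2/R^2\le\eta v$, which proves the claim.

*Sampling.* Solve the program and let $L=m/\eta^2$. Put each candidate $q$ in a set $T$ independently with probability $p_q=\min\{1,Ly_q\}$. Fix $x$, and let $\omega_q=\lambda_q^x/p_q$ if $q\in T$ and $\omega_q=0$ otherwise. Then $\mathbb E\omega_q=\lambda^x_q$ and $\operatorname{Var}\omega_q\le\lambda^x_q/L$. With $\Omega=\sum_q\omega_q$, independence gives

$$\mathbb E(1-\Omega)^2\le\frac1L,\qquad\mathbb E\Big\|\sum_q\omega_q(q-x)\Big\|^2\le\|\beta_x\|^2+\frac{a_x}L .$$

Round $x$ to $q$ with probability $\omega_q/\max\{1,\Omega\}$, and to its nearest center with the remaining probability. Let $a'_x$ and $\beta'_x$ be the squared error and the bias of this rounding. Then

$$\mathbb Ea'_x\le a_x+\frac{\delta_x}{\sqrt L},\qquad\mathbb E\|\beta'_x\|^2\le2\|\beta_x\|^2+\frac{2(a_x+\delta_x)}L .$$

So $\Phi=\sum_x(a'_x+2m\|\beta'_x\|^2)$ has expectation at most $(1+O(\eta))\,\mathrm{sr}_s$. By Markov's inequality, $\Phi$ is at most $1+\eta$ times this bound with probability at least $\eta/2$. By Chebyshev's inequality, $|T|>2Ls$ has probability at most $\eta^2$. We run $O(1/\eta)$ trials and keep the smallest $\Phi$ among those with $|T|\le2Ls$. This meets both bounds with probability $0.9$.

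*Removing the bias.* If $\Phi=0$, return $T\cup C$. Otherwise, let $\Delta$ consist of $0$ and the vectors $\pm\rho\mathbf e_i$, for all powers of two $\rho$ between $\frac12\sqrt{\eta\Phi/n}$ and $2\sqrt\Phi$. We return the sumset $Q=(T\cup C)+\Delta$, which has the stated size.

For each $x$, take the smallest such $\rho\ge\|\beta'_x\|_1$. It exists because $\|\beta'_x\|_1^2\le m\|\beta'_x\|^2\le\Phi$. Add to the rounding of $x$ an independent vector that equals $-\operatorname{sign}(\beta'_{x,i})\rho\mathbf e_i$ with probability $|\beta'_{x,i}|/\rho$ for each $i$, and $0$ otherwise. The sum is exactly unbiased. The added variance is at most $\rho\|\beta'_x\|_1\le2m\|\beta'_x\|^2+\eta\Phi/n$. Therefore $\mathrm{MSE}(Q)\le(1+\eta)\Phi$. ∎

For fixed $\varepsilon$, the overhead is $O(\log m+\log\log n)$ bits per block. Neither term can be dropped.

**Lemma 6.2.** There are inputs on which $\mathrm{MSE}(Q)\le2\,\mathrm{sr}_2$ requires $|Q|\ge m+1$. There are also inputs with $m=1$ on which it requires $|Q|=\Omega(\log n/\log\log n)$.

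*Proof.* For the first claim, take the vertices of a simplex. Any codebook with finite MSE has at least $m+1$ points.

For the second, take $4^{J-j}$ copies of $2^j$ for $j=0,\dots,J$, so $n=\Theta(4^J)$. With shared randomness, draw $j$ uniformly. Send $2^j$ to $(J+1)2^j$ and everything else to $0$. This gives $\mathrm{sr}_2\le(J+1)^24^J$.

Any $Q$ misses an interval $(2^i,2^{i+g})$ with $0\le i\le J-g$, where $g=\lfloor J/(|Q|+1)\rfloor$. If $g\ge2$, the copies of $2^{i+1}$ contribute at least $4^{J-1}(2^g-2)$. This forces $g=O(\log J)$. ∎

## 7 The Extra Codewords Are Necessary

We now show that the $\varepsilon s$ extra codewords of Theorem 5.4 cannot be reduced to $s^{1-\nu}$.

**Theorem 7.1.** Fix $m\ge4$, $\nu\in(0,1)$ and $1\le\kappa<\max\{\sqrt2,\lfloor m/2\rfloor-1\}$. Given $X$, $s$ and $v$, it is NP-hard to distinguish $\mathrm{opt}_s\le v$ from $\mathrm{opt}_{\lfloor s+s^{1-\nu}\rfloor}>\kappa v$. This holds even when $U$ is polynomial in $n$.

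Appending a zero coordinate does not change the optimum, so we take $m=2k$. We reduce from vertex cover in a $k$-uniform hypergraph with vertices $1,\dots,N$, edge set $\mathcal E\neq\emptyset$ and cover number $\tau$. The gap version of this problem is NP-hard for every ratio below $k-1$ when $k\ge3$ [24], and for every ratio below $\sqrt2$ when $k=2$ [25].

The idea is to pin one codeword near each of a set of heavily repeated sites. Each edge contributes a block just outside the convex hull of the sites. To cover that block, the codeword of one of the edge's vertices must move outward, which has a fixed price.

**The sites.** Let $p_u=(u,u^2,\dots,u^m)$ for each vertex $u$. Replacing $t^i$ by $z_i$ turns a polynomial of degree at most $m$ into an affine function of $z\in\mathbb R^m$. For an edge $f$, let $g_f$ correspond to $\prod_{u\in f}(t-u)$, and let $\ell_f$ correspond to its square.

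The function $\ell_f$ has coefficient $1$ on $z_m$. The function $g_f$ has coefficient $1$ on $z_k$ and $0$ on $z_m$. So there is an integer vector $w_f$ of polynomial length along which $g_f$ grows by $1$ and $\ell_f$ is constant. With $\alpha=1/(2k)$, define

$$c_f=\frac1k\sum_{u\in f}p_u+\zeta w_f,\qquad p_{f,u}=\frac{c_f-\alpha p_u}{1-\alpha}\quad(u\in f),\qquad h_f=1-\frac{1-\alpha}\zeta\,g_f .$$

The *base sites* are all the points $p_u$ and $p_{f,u}$. The *face* of $f$ consists of $p_u$ and $p_{f,u}$ for $u\in f$.

Up to the shift $\zeta w_f/(1-\alpha)$, the site $p_{f,u}$ is a convex combination of the points of $f$ with all weights at least $\alpha$. For another edge $f'$, the function $\ell_{f'}$ is nonnegative at these points and is at least $1$ at one of them. So $\ell_{f'}(p_{f,u})\ge\alpha/2$ when $1/\zeta$ is a large enough polynomially bounded integer. The base sites are therefore distinct: the functions $\ell_f$ separate $p_{f,u}$ from all sites off its face, and $h_f$ separates it from the vertex sites on its face.

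Let $H\ge1$ bound the gradient norms of all the $\ell_f$. Scale all points by a polynomial factor $M$, replacing $\ell_f(z)$ by $M\ell_f(z/M)$ and $h_f(z)$ by $h_f(z/M)$. This leaves the gradient of $\ell_f$ unchanged. Finally, add a site $a_u=p_u+\mathbf e_m$ for each vertex. For large enough $M$, the following hold.

- (a) $\ell_f$ is $0$ on the face of $f$ and at least $1$ at every other site.
- (b) For $u\in f$, we have $h_f(p_u)=1$ and $h_f(p_{f,u})=0$. Also $h_f(c_f)=\alpha$, and $h_f$ does not depend on $z_m$.
- (c) Base sites are at distance at least $H+3$ from each other.

Let $s_0$ be the number of sites, and let $D$ be an integer bound on their diameter plus $2$.

**The gadget.** Fix a small constant $\eta>0$. Let $1/\delta$ be a large enough polynomially bounded integer, and put $W=\lceil|\mathcal E|D^2/(\eta\delta)\rceil$. The gadget contains:

- $W$ copies of each $p_u$;
- $WN/\delta^3$ copies of every other site;
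- one copy of $x_f=c_f-\alpha\delta\mathbf e_m$ for each edge $f$.

Call a codeword *near* if it is within distance $\Lambda=WN/\delta$ of the gadget.

**Lemma 7.2.** Some codebook of size $s_0$ gives the gadget error at most $(1+\eta)W\delta\tau$. Any codebook with exactly $s_0$ near codewords gives it error at least $(1-\eta)W\delta\tau$. Any codebook with fewer gives it error at least $W/4$.

*Proof.* For the upper bound, take all the sites, and replace $p_u$ by $p_u-\delta\mathbf e_m$ for each $u$ in a minimum cover. Such a $p_u$ is rounded between this codeword and $a_u$, with variance $\delta$. If $u$ covers $f$, then

$$x_f=\alpha(p_u-\delta\mathbf e_m)+(1-\alpha)p_{f,u},$$

so $x_f$ has variance at most $D^2$. The total is at most $W\delta\tau+|\mathcal E|D^2\le(1+\eta)W\delta\tau$.

The sites are at distance at least $1$ from each other. With fewer than $s_0$ near codewords, some site has no codeword closer than $1/2$, so the error is at least $W/4$.

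Now let $Q$ have exactly $s_0$ near codewords. We may assume that the error is at most $W\delta N$. Then each $p_u$ has a codeword $q_u$ within $\sqrt{\delta N}$, and every other site has one within $\delta^2$. These are all the near codewords. Below, $O^*$ hides factors that are polynomial in $N$ and independent of $\delta$.

Fix an edge $f$. Let $d=\max_{u\in f}(-\ell_f(q_u))$, so that $|d|=O^*(\sqrt\delta)$. Let $Y$ be an optimal rounding of $x_f$. Let $\pi$ be the probability that $Y=q_u$ for some $u\in f$, and let $\pi'$ be the probability that $Y$ is the codeword of a site off the face of $f$.

Codewords that are not near contribute at most $W\delta N/\Lambda=\delta^2$ to $\mathbb E\|Y-x_f\|$. They therefore contribute $O^*(\delta^2)$ to the expectations of $\ell_f(Y)$ and $h_f(Y)$. Unbiasedness and (a) give

$$-\alpha\delta=\mathbb E\,\ell_f(Y)\ge-\pi d+\pi'/2-O^*(\delta^2).\tag{5}$$

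Hence $\pi'=O^*(\sqrt\delta)$. By (b), we then have $\alpha=\mathbb E\,h_f(Y)=\pi\pm O^*(\sqrt\delta)$. Substituting into (5) gives $d\ge(1-O^*(\sqrt\delta))\,\delta$.

Let $u\in f$ attain $d$. We claim that every $q\in Q$ satisfies

$$\ell_f(q)+d\le\big(1+O^*(\sqrt\delta)\big)\|q-p_u\|^2 .$$

For $q=q_u$, the left side is $0$. For the codeword of $a_u$, both $\ell_f(q)+d$ and $\|q-p_u\|^2$ equal $1\pm O^*(\sqrt\delta)$. By (c), every other codeword is at some distance $t\ge H+1$ from $p_u$, and the left side is at most $Ht+1\le t^2$.

Average this inequality over an optimal rounding of $p_u$. Since $\ell_f(p_u)=0$, we get $V_Q(p_u)\ge(1-\eta)\delta$ for small enough $\delta$. The vertices with this property thus meet every edge. There are at least $\tau$ of them, each with $W$ copies. ∎

*Proof of Theorem 7.1.* Take $J$ translates of the gadget, at distance more than $2\Lambda$ from each other. Let $s=Js_0$, and choose a polynomial $J$ with $s^{1-\nu}\le\eta J$. Lemma 7.2 gives $\mathrm{opt}_s\le(1+\eta)JW\delta\tau$.

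Consider a codebook of size at most $s+s^{1-\nu}$. Let $J_-$, $J_0$ and $J_+$ count the gadgets with fewer than, exactly, and more than $s_0$ near codewords. Counting codewords gives $J_+\le s^{1-\nu}+s_0J_-$. For small $\delta$, we have $W/4\ge(s_0+1)W\delta\tau$. So the MSE is at least

$$(1-\eta)W\delta\tau\,\big(J_0+(s_0+1)J_-\big)\ge(1-\eta)W\delta\tau\,(J-s^{1-\nu})\ge(1-\eta)^2JW\delta\tau .$$

The reduction therefore preserves the vertex cover gap up to the factor $(1+\eta)/(1-\eta)^2$, which is arbitrarily close to $1$. All multiplicities and coordinates are polynomially bounded, and the coordinates have a polynomially bounded common denominator. Scaling and translating gives the required integer input. ∎

## 8 Discussion

We showed that adaptive unbiased quantization can be optimized beyond the scalar case, up to $\varepsilon$ bits per coordinate, for every block length. From four dimensions on, some slack in the rate is unavoidable unless P = NP. For long blocks, the advantage of shared randomness per coordinate vanishes, provided that $\log\log n=o(m)$.

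**Limitations:** The results are theoretical, and we report no experiments. The exponents of the running times depend on $\varepsilon$, and that of Refined VOLLEY is very large. The algorithms do not replace QUIVER for quantizing on the fly. As in scalar ASQ, the rate counts the indices and not the description of the codebook.

**Open problems:** We do not know whether two or three dimensions admit an approximation scheme with exactly $s$ codewords. We also do not know whether the guarantee of Theorem 5.4 can be reached in time nearly linear in $n$.

## Appendix A: Proof of Lemma 5.3

**The minimum is attained.** This part holds for any $m$ and $k$. Suppose that the infimum is finite, and take a minimizing sequence of sets $T$ with optimal rounding probabilities. Pass to a subsequence in which all probabilities converge and each codeword either converges or tends to infinity.

For a codeword $q$ that tends to infinity, $\lambda_q\|q-x\|^2$ stays bounded. So both $\lambda_q$ and $\lambda_q\|q-x\|$ tend to $0$. The limits of the other codewords, together with $Z$, therefore support unbiased roundings whose error is at most the infimum.

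**The minimum is computable.** We use the following result [20]. With a fixed number of real variables, one can list the realizable sign patterns of a family of integer polynomials, eliminate quantifiers, and find an algebraic point in a nonempty semialgebraic set. The time is polynomial in the formula size, the degrees and the coefficient lengths.

Treat the $mk$ coordinates of $T$ as variables. The value $V_{T\cup Z}(x)$ is a minimum over affinely independent subsets of at most $m+1$ codewords whose convex hull contains $x$. There are polynomially many pairs of a block and a subset. For each pair, Cramer's rule expresses independence and containment as sign conditions of constant degree. It also expresses the variance as a rational function of constant degree.

Add to these polynomials the cross-multiplied differences of the variances. A sign pattern of the resulting family determines a best subset for every block, or shows that some block is uncovered. On each of the polynomially many realizable patterns, the total error is thus either infinite or one rational function of degree $O(|X'|)$.

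Hence the condition "$T$ has error at most $v$" is a formula of polynomial size in $mk+1$ variables. Quantifier elimination describes its minimizers, and we take a point of that set. ∎

**Rational codewords.** The output $Q$ of Theorem 5.4 can be made rational with $m+1$ more codewords and an arbitrarily small additive error. Add the vertices of a rational simplex that contains all points within distance $1$ of $Q$, and let $D$ be its diameter. Replace each $q$ by a rational $q'$ within distance $\theta<1$. Then $q=(1-\theta)q'+\theta z$ for a point $z$ within distance $1$ of $q$. Rounding $z$ to the simplex keeps the quantizer exactly unbiased and adds at most $n(\theta^2+\theta D^2)$ to the MSE.
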